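# Non-Convex Federated Learning from Finite Samples: How Many Rounds Does Statistical Similarity Save?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the number of communication rounds needed to find an $\varepsilon$-stationary point of a non-convex empirical loss. Each of $M$ clients holds $n$ samples, $N=Mn$, every sample loss is $L$-smooth, and the initial gap is at most $\Delta$. Gradient descent takes $\mathcal O(T)$ rounds, where $T=L\Delta/\varepsilon^2$. For i.i.d. data, Hessian similarity suggests $T/\sqrt n$. We prove that, for $M\ge C\log N$, the dimension-free complexity is instead
$$\widetilde\Theta\Big(1+\frac{T}{\sqrt n}+T\min\Big\{\frac Tn,\sqrt{\frac TN},1\Big\}\Big).$$
Thus identically distributed data save at most logarithmic factors once $T\ge N$. The lower bound uses a very large dimension. It covers all randomized first-order protocols in which clients query only their own samples, with unrestricted messages and any dimension-independent number of local queries.

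In dimension $d$, we obtain $\widetilde{\mathcal O}\big(1+T(\delta/L+\sqrt{(M+d)/N})\big)$ rounds when only the population losses have second-order heterogeneity $\delta$ and the labels contribute arbitrary, data-dependent linear terms. This is optimal up to logarithms when $d\ge M\ge2$ and $d$ exceeds the number of rounds by a logarithmic factor.

## 1 Introduction

Federated learning trains one model on data that remain with their owners, and its main cost is communication (McMahan et al., 2017). Strong guarantees for non-convex problems come from *second-order data heterogeneity*. If every client's Hessian is everywhere within $\delta$ of the average Hessian, then $\delta$ replaces the smoothness constant in the number of rounds. The SABER paper (Anonymous) proves such a result. It also argues that $\delta$ is small when clients have similar input distributions, even under *concept shift*, where their labels disagree.

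That argument concerns expected losses. A client has only finitely many samples, and the problem actually solved is
$$\min_{w\in\mathbb R^d} f(w)=\frac1M\sum_{m=1}^M f_m(w),\qquad f_m(w)=\frac1n\sum_{j=1}^n\ell(w;z_{m,j})-\langle a_m,w\rangle. \tag{1}$$
The linear terms will model labels. For i.i.d. data, the Hessians at a fixed point differ by $\widetilde{\mathcal O}(L/\sqrt n)$. The iterates depend on the data, however, and a bound that holds at all points costs a further factor $\sqrt d$ (Zhang & Xiao, 2015). Such a bound is vacuous when the model has more parameters than one client has samples.

Hendrikx et al. (2020) observed that the benefit of similarity may therefore disappear in high dimension. A failure of uniform concentration does not settle this, because an algorithm might avoid the points where clients disagree. We ask how many rounds similar *distributions* save for the best possible algorithm.

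A function is $L$-smooth if its gradient is $L$-Lipschitz. We write $N=Mn$ and $T=L\Delta/\varepsilon^2$, and assume $T\ge1$. The letters $c,C$ denote positive absolute constants.

**Assumption 1.** *Every $\ell(\cdot;z)$ is $L$-smooth.*

We consider two models of the data. Neither bounds the variance of the gradients.

**Assumption 2** (Identical distributions)**.** *All $N$ samples are i.i.d., and $a_m=0$.*

**Assumption 3** (Similar populations, arbitrary linear terms)**.** *The samples are independent, with $z_{m,j}\sim\mathcal D_m$. The population losses $F_m=\mathbb E_{z\sim\mathcal D_m}\ell(\cdot;z)$ are finite, and $F_m-F$ is $\delta$-smooth, where $F=\frac1M\sum_mF_m$ and $0\le\delta\le L$. The vectors $a_m$ may be arbitrary functions of the whole dataset.*

For example, the label enters the logistic loss $\log(1+e^{\langle x,w\rangle})-y\langle x,w\rangle$ only through a linear term. A common input distribution then gives Assumption 3 with $\delta=0$ for every labeling, also in the presence of a non-convex regularizer.

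**Protocols.** In each round, every client makes at most $Q$ adaptive queries for $\ell(w;z)$ and $\nabla\ell(w;z)$, at arbitrary points $w$ and at its own samples $z$. Client $m$ knows $a_m$. At the end of the round, clients may share everything they have seen. Shared randomness is allowed. A protocol *succeeds* on an instance if, with probability at least $2/3$ over the data and its randomness, either its output satisfies $\|\nabla f(\hat w)\|\le\varepsilon$ or the promise $f(0)-\inf f\le\Delta$ is violated.

Let $R_{\rm iid}$ be the least number of rounds for which some protocol succeeds on all instances satisfying Assumptions 1 and 2, in all dimensions. The budget $Q$ may be any finite function of $M,n,L,\Delta,\varepsilon$.

**Table 1:** Numbers of rounds, omitting logarithms and additive constants.

| Method | Data | Rounds | Matching lower bound |
|---|---|---|---|
| Gradient descent | any | $T$ | |
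| SABER with uniform concentration$^{(1)}$ | Assumption 3 | $T(\delta/L+\sqrt{d/n})$ | |
| **Theorem 1** | Assumption 2 | $T/\sqrt n+T\min\{T/n,\sqrt{T/N},1\}$ | Theorem 3$^{(2)}$ |
| **Theorem 2** | Assumption 3 | $T\min\{1,\delta/L+\sqrt{(M+d)/N}\}$ | Theorem 4$^{(3)}$ |

(1) With synchronization in every round. The usual concentration bound needs Lipschitz Hessians and a bounded domain. (2) For $M\ge C\log N$ and sufficiently large $d$. (3) For $d\ge M\ge2$ and $d$ larger than the number of rounds by a factor $\log(2MQT)$.

Our contributions are the following:

- We determine $R_{\rm iid}$ up to logarithms for $M\ge C\log N$. The rate $T/\sqrt n$ is attainable only until $T\approx\max\{\sqrt n,M\}$. From $T\approx N$ on, distributed gradient descent is optimal up to logarithms, although all clients have the same distribution.
- We give a method whose guarantee under Assumption 3 compares the dimension with the *pooled* sample size $N$ rather than with $n$. It improves on uniform concentration by a factor of up to $\sqrt{\min\{M,d\}}$.
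- We prove that this second guarantee is optimal in the range stated under Table 1.

## 2 Related Work

**Second-order heterogeneity.** Similarity was used for quadratics by Shamir et al. (2014). Non-convex guarantees include those of SABER, Murata & Suzuki (2021), Patel et al. (2022), Jiang et al. (2024) and Tovmasyan et al. (2026). These works assume similarity of the objectives being optimized. Their stochastic versions draw fresh samples from those objectives, so applying them to (1) requires similarity of the empirical losses.

**Finite datasets.** For convex problems, Lee et al. (2017) run a variance-reduced method on one machine at a time with unused samples, and prove a lower bound for randomly partitioned data. Shamir (2016) analyzes sampling without replacement. Our Option I follows these ideas. Hendrikx et al. (2020) obtain dimension-free similarity for linear models on bounded domains. Jin et al. (2025) show that one set of samples can be reused across all outer iterations of a convex variance-reduced method. Theorem 3 shows that comparable reuse is impossible for high-dimensional non-convex losses.

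**Lower bounds.** Arjevani & Shamir (2015) and Patel et al. (2022) give alternating links of a chain to different clients. With i.i.d. data, the loss must be fixed before anyone knows who holds which sample. Arjevani et al. (2023) and Peng et al. (2026) count oracle calls, whereas local calls are essentially free here.

We use the random rotations of Woodworth & Srebro (2016) and Carmon et al. (2020). The idea of identifying samples from accurate answers comes from adaptive data analysis (Hardt & Ullman, 2014; Steinke & Ullman, 2015). In our setting the identification must be performed by one fixed smooth function, whose gradients the algorithm can inspect.

## 3 A new method

Our method, FOIL, divides each client's data into $\lfloor n/b\rfloor$ disjoint blocks of size $b$. In each iteration, one client makes a pass over one block. The pass uses the recursive estimator of SARAH (Nguyen et al., 2017) and the normalized steps of SPIDER (Fang et al., 2018). The server then inspects the result and rejects it unless the loss has decreased. Consequently, only most blocks have to behave well at the current point.

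**Algorithm 1** FOIL (**F**ew-sample **O**ptimization with **I**nspected **L**ocal passes)

1. **Input:** block size $b$ and $\gamma\in[b^{-1/2},1]$. Set $w=0$, $\eta=\frac{\varepsilon}{40L\gamma b}$ and $\tau=\frac{\varepsilon}{1000L\sqrt T}$.
2. Repeat steps 3–5 at most $K=\lceil1000\gamma T\rceil$ times.
3. Choose a block $z_1,\dots,z_b$ and a starting pair $(x_0,v_0)$.
   - *Option I:* take the next unused block, exhausting one client before moving to the next. Set $x_0=w$ and $v_0=\nabla f(w)$.
   - *Option II:* take a uniformly random block. Obtain $x_0$ and $v_0/L$ by rounding $w$ and $\nabla f(w)/L$ to the grid $(\tau/\sqrt d)\mathbb Z^d$.
4. For $j=1,\dots,b$, the owner of the block does the following.
   - If $\|v_{j-1}\|>\varepsilon/2$, set $x_j=x_{j-1}-\eta v_{j-1}/\|v_{j-1}\|$. Otherwise set $x_j=x_{j-1}$.
   - With $g_j(z)=\nabla\ell(x_j;z)-\nabla\ell(x_{j-1};z)$, set
   $$v_j=v_{j-1}+\frac1N\sum_{z\in O}g_j(z)+\Big(1-\frac{|O|}N\Big)g_j(z_j).$$
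   In Option I, $O$ consists of this client's samples used before $z_j$. In Option II, $O=\emptyset$.
5. Compute $f(x_b)$ and $\nabla f(x_b)$ using all clients. Return $x_b$ if $\|\nabla f(x_b)\|\le\varepsilon$. Otherwise, set $w=x_b$ if $f(x_b)<f(w)$.

An iteration takes two rounds, with $\mathcal O(1)$ vectors per message. Option II is stateless. When the parameter choices below give $b=0$ or $\gamma>1$, we run gradient descent instead.

### 3.1 The local pass

Call a pass *accurate* if $\|v_j-\nabla f(x_j)\|\le\varepsilon/4$ for all $0\le j\le b$.

**Lemma 1.** After an accurate pass, either $\|\nabla f(x_b)\|\le\varepsilon$ or $f(x_b)\le f(x_0)-\frac{\varepsilon^2}{200L\gamma}$.

### 3.2 Convergence theory

Define
$$\gamma_\star=\frac1{\sqrt n}+\min\Big\{\frac Tn,\sqrt{\frac TN},1\Big\}.$$

**Theorem 1.** *Under Assumptions 1 and 2, Option I with $b=\lfloor\min\{n,\,T^2,\,c\max\{n^2/T^2,N/T\}\}\rfloor$ and $\gamma=b^{-1/2}$ succeeds in $\mathcal O(1+\gamma_\star T)$ rounds, in every dimension.*

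*Proof sketch.* The full gradient does not depend on who holds which sample. Given the pooled data, the next sample is therefore uniform among the unused ones. The only bias comes from samples already used by other clients. It is harmless if there are none, or if they form at most a fraction $\gamma$ of the data. These two cases give $T/n$ and $\sqrt{T/N}$. □

### 3.3 Concept shift

Under Assumption 3, the full gradient may reveal the owners of all samples at once, and the preceding argument fails. We use the dimension instead.

**Theorem 2.** *Under Assumptions 1 and 3, Option II with $b=\lfloor\min\{n,\,T^2,\,cN/(d\log 2T)\}\rfloor$ and $\gamma=\delta/L+b^{-1/2}$ succeeds in*
$$\mathcal O\Big(1+T\min\Big\{1,\ \frac\delta L+\frac1{\sqrt n}+\sqrt{\frac{d\log 2T}{N}}\Big\}\Big)\quad\text{rounds.}$$

*Proof sketch.* For a fixed starting pair, different blocks produce independent passes. Most of them behave well, except with probability $e^{-cN/b}$. As in median-of-means estimation (Lugosi & Mendelson, 2019), this is small enough for a union bound over all starting pairs. □

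In particular, the method gains over gradient descent when $\delta\ll L$ and $1\ll n\le d\ll N/\log 2T$. Uniform concentration gives nothing in this range.

## 4 Lower bounds

### 4.1 A game on trees

Let $Z$ be a finite set of possible samples. A *$b$-tree of depth $D$* is a rooted tree with all leaves at depth $D\ge1$ and the following structure at each internal node.

- There are $k\in\{1,b\}$ disjoint nonempty *groups* $Z_1,\dots,Z_k\subseteq Z$ and a *gain* $0<\Gamma\le\sqrt{bk}$. Elements of the groups are *live* at this node.
- A *key* is a set $B$ of at least $k/2$ live elements, with at most one from each group.
- For every key $B$, the node has two children, $(B,+)$ and $(B,-)$.

Let $A_m$ be the samples of client $m$, and let $A=\bigcup_mA_m$. The *load* of a group $Z_l$ is $\Gamma|A\cap Z_l|/N$. The dataset is *regular* if its $N$ samples are distinct, all loads are at most $2$, and all loads are at least $1/2$ at nodes reached by keys contained in $A$.

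A *traversal in $R$ rounds* is a root-to-leaf path with keys contained in $A$, cut into at most $R$ segments. Within each segment, all keys except the first and the last must be contained in the same $A_m$.

The first lemma turns a tree into a smooth loss.

**Lemma 2.** Consider a $b$-tree of depth $D$ with $|Z|\ge3$ and $T\ge C\sqrt b\,D\log^2|Z|$. Suppose that, with probability at least $0.9$, a dataset drawn i.i.d. uniformly from $Z$ is regular and has no traversal in $R$ rounds. Then $R_{\rm iid}>R$.

The difficulty is that a client can average its samples, leaving only a faint trace of any one of them. Our loss amplifies this trace until it identifies a key. Its gradients remain in subspaces determined by the samples already used, so the client cannot learn how to erase the trace.

The second lemma supplies hard trees.

**Lemma 3.** Let $M\ge C\log N$. There are $b$-trees with $|Z|=100bN^2$ for which, with probability at least $0.9$, the dataset is regular and the following hold.

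(a) For $b=3n$ and any depth $D$, every traversal needs at least $D/2$ rounds.

(b) Let $b\le n$, $E$ and $P$ be positive integers with $\max\{64n/b,\,4N/b^{3/2}\}\le P\le N/(4b)$. The depth is at most $CEP\log N$, and every traversal needs at least $EP/64$ rounds.

The tree in (b) first collects $P$ disjoint keys. If the traversal is fast, most of them belong to single clients. The tree then runs an online learning algorithm along the path to predict which keys the current client cannot access, and makes only those live.

### 4.2 Identical distributions

**Theorem 3.** *If $M\ge2$ and $M\ge C\log N$, then*
$$R_{\rm iid}\ge \frac{c\,\gamma_\star T}{\log^6N}-1.$$

This matches Theorem 1. The hard instance has a coordinate for every node of an exponentially large tree, and its dimension also grows with $Q$. We do not estimate that dimension.

### 4.3 Concept shift

**Theorem 4.** *Let $M\ge2$ and $d,N\ge C$. A protocol that succeeds on all $d$-dimensional instances satisfying Assumptions 1 and 3 needs at least*
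$$c\min\Big\{T,\ T\Big(\frac\delta L+\sqrt{\frac dN}\Big),\ \frac d{\log(2MQT)}\Big\}-1\quad\text{rounds.}$$

All clients in this construction have the same input distribution. Their labels affect the sample Hessians, and the linear terms are chosen after the data are drawn. The linear terms steer the iterates to a region where sampling noise creates an alternating chain.

## 5 Conclusion

For finite datasets, the benefit of statistical similarity depends on the length of the optimization and on the dimension. With i.i.d. data, $M\ge C\log N$ and unrestricted dimension, the effective heterogeneity is $L\gamma_\star$ up to logarithms, and it reaches $L$ at $T\approx N$. In dimension $d$, inspecting local passes preserves a gain as long as the pooled data sufficiently outnumber the parameters.

Two questions remain open. We do not know whether Theorem 3 holds in polynomial dimension; Theorem 2 shows that dimension $\widetilde\Omega(N)$ is necessary to lose the whole gain. We also count rounds in which all clients may participate, and do not determine the cost under partial participation.

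## References

Anonymous. Federated learning under second-order data heterogeneity. Manuscript under double-blind review.

Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. *NeurIPS*, 2015.

Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 2023.

Y. Carmon, J. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.

C. Fang, C. J. Li, Z. Lin, and T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*, 2018.

V. Feldman. Generalization of ERM in stochastic convex optimization: The dimension strikes back. *NeurIPS*, 2016.

M. Hardt and J. Ullman. Preventing false discovery in interactive data analysis is hard. *FOCS*, 2014.

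H. Hendrikx, L. Xiao, S. Bubeck, F. Bach, and L. Massoulié. Statistically preconditioned accelerated gradient method for distributed optimization. *ICML*, 2020.

M. Herbster and M. Warmuth. Tracking the best expert. *Machine Learning*, 1998.

X. Jiang, A. Rodomanov, and S. Stich. Federated optimization with doubly regularized drift correction. *ICML*, 2024.

Y. Jin, I. Karmarkar, A. Sidford, and J. Wang. Reusing samples in variance reduction. arXiv:2509.02526, 2025.

J. Lee, Q. Lin, T. Ma, and T. Yang. Distributed stochastic variance reduced gradient methods by sampling extra data with replacement. *JMLR*, 2017.

G. Lugosi and S. Mendelson. Sub-Gaussian estimators of the mean of a random vector. *Annals of Statistics*, 2019.

B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas. Communication-efficient learning of deep networks from decentralized data. *AISTATS*, 2017.

T. Murata and T. Suzuki. Bias-variance reduced local SGD for less heterogeneous federated learning. *ICML*, 2021.

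L. Nguyen, J. Liu, K. Scheinberg, and M. Takáč. SARAH: A novel method for machine learning problems using stochastic recursive gradient. *ICML*, 2017.

K. K. Patel, L. Wang, B. Woodworth, B. Bullins, and N. Srebro. Towards optimal communication complexity in distributed non-convex optimization. *NeurIPS*, 2022.

Y. Peng, Z. Tang, and W. Jia. Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045, 2026.

O. Shamir. Without-replacement sampling for stochastic gradient methods. *NeurIPS*, 2016.

O. Shamir, N. Srebro, and T. Zhang. Communication-efficient distributed optimization using an approximate Newton-type method. *ICML*, 2014.

T. Steinke and J. Ullman. Interactive fingerprinting codes and the hardness of preventing false discovery. *COLT*, 2015.

Z. Tovmasyan, S. Hanzely, E. Shulgin, P. Richtárik, and S. Stich. SCAFFOLD under Hessian similarity: Sharp convergence rates. arXiv:2610.35663, 2026.

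B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.

Y. Zhang and L. Xiao. DiSCO: Distributed optimization for self-concordant empirical loss. *ICML*, 2015.

# A Theory

## A.1 Proof of Lemma 1

If some $\|v_j\|\le\varepsilon/2$, the pass stays at $x_j$, and $\|\nabla f(x_b)\|\le3\varepsilon/4$. Otherwise, $\langle\nabla f(x_j),v_j/\|v_j\|\rangle\ge\varepsilon/4$ at every step. Since $\gamma b\ge1$, we have $L\eta\le\varepsilon/40$. Each step thus decreases $f$ by at least $\eta\varepsilon/4-L\eta^2/2\ge\eta\varepsilon/5$. The total is $b\eta\varepsilon/5=\varepsilon^2/(200L\gamma)$. □

## A.2 Proof of Theorem 1

We start with two facts that apply to both options.

First, $v_j-v_{j-1}$ has norm at most $L\eta$. Center these increments at their conditional means, and let $\xi_j$ be the resulting martingale. Doob's inequality gives
$$\mathbb P\Big(\max_{j\le b}\|\xi_j\|>\frac\varepsilon8\Big)\le\frac{64bL^2\eta^2}{\varepsilon^2}=\frac1{25\gamma^2b}\le\frac1{25}. \tag{2}$$

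Second, suppose the gap is at most $\Delta$ and each pass is accurate with conditional probability at least $0.9$. Suppose also that each accurate pass either terminates the method or decreases $f(w)$ by $\varepsilon^2/(400L\gamma)$. By Markov's inequality, with probability at least $0.8$ fewer than $K/2$ passes are inaccurate. The method must then terminate, since otherwise the total decrease would exceed $\Delta$.

Now condition on the pooled multiset of samples, treating repeated values as distinct items. Their assignment to positions is a uniform permutation, and $f$ is fixed. The history of the algorithm depends only on the multiset and on the samples used so far. Hence $z_j$ is uniform among the unused items.

Let $O'$ be the items used by other clients, and let $\bar g_j$ be the average of $g_j$ over unused items. Then
$$\mathbb E[v_j-v_{j-1}\mid\text{past}]-\big(\nabla f(x_j)-\nabla f(x_{j-1})\big)=\frac1N\sum_{z\in O'}\big(\bar g_j-g_j(z)\big).$$
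The total bias in a pass is at most $2Lb\eta|O'|/N$. This is at most $\varepsilon/20$ if $|O'|\le\gamma N$, and (2) then makes the pass accurate with probability at least $24/25$.

If $b\ge1$, then $b\le T^2$ implies $Kb\le1001T\sqrt b$. For small enough $c$, one of the following cases applies.

- If $b\le cn^2/T^2$, then $Kb\le n$. The first client supplies every block, and $O'=\emptyset$.
- If $b\le cN/T$, then $Kb\le\gamma N/2$. The $M\lfloor n/b\rfloor\ge N/(2b)$ blocks suffice, and $|O'|\le\gamma N$.

Lemma 1 and the second fact prove success. Since $\gamma=\mathcal O(\gamma_\star+1/T)$, the number of rounds is as claimed. If $b=0$, then $\gamma_\star=\Omega(1)$ and gradient descent suffices. □

## A.3 Proof of Theorem 2

If $b=0$ or $\gamma>1$, gradient descent attains the bound. Otherwise $1\le\gamma T$ and $\tau\le b\eta$. Rounding moves a point by at most $\tau$.

Whenever the gap is at most $\Delta$, monotonicity of $f(w)$ gives $\|\nabla f(w)\|\le\sqrt{2L\Delta}=\varepsilon\sqrt{2T}$. Therefore
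$$\|v_0-\nabla f(x_0)\|\le2L\tau\le\frac\varepsilon{500},\qquad f(x_0)\le f(w)+\frac{\varepsilon^2}{400L\gamma}. \tag{3}$$
An iteration moves by at most $b\eta+\tau$. So all iterates, their roundings, and the vectors $v_0/L$ lie in the ball of radius $30T\varepsilon/L$. By comparing volumes, the set $\mathcal G$ of grid points in this ball satisfies $\log|\mathcal G|\le Cd\log2T$.

Fix $x_0,v_0/L\in\mathcal G$. A pass from this pair depends only on its block. For a block of client $m$, its increments have conditional means $\nabla F_m(x_j)-\nabla F_m(x_{j-1})$. Since $\delta b\eta\le\varepsilon/40$, (2) shows that, with probability at least $24/25$,
$$\|v_j-v_0-\nabla F(x_j)+\nabla F(x_0)\|\le\frac\varepsilon8+\frac\varepsilon{40}\quad\text{for all }j. \tag{4}$$
There are at least $N/(2b)$ independent blocks. By Hoeffding's inequality, at least $90\%$ of them satisfy (4), except with probability $e^{-cN/b}$.

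Next fix $x,x'\in\mathcal G$ with $\|x-x'\|\le2b\eta$. The linear terms cancel in $\nabla(f-F)(x')-\nabla(f-F)(x)$. What remains is an average of $N$ independent centered vectors, each of norm at most $4Lb\eta\le\varepsilon\sqrt b/10$. Its expected norm is at most $\varepsilon/40$, since $N\ge16b$. McDiarmid's inequality gives
$$\|\nabla(f-F)(x')-\nabla(f-F)(x)\|\le\frac\varepsilon{20}, \tag{5}$$
except with probability $e^{-cN/b}$.

By the choice of $b$, both conclusions hold for all grid pairs with probability at least $0.9$. Fix such a dataset with gap at most $\Delta$. At every iteration, the random block satisfies (4) with probability at least $0.9$. Apply (5) to $x_0$ and the rounding of $x_j$, at a further cost of $2L\tau$. We get
$$\|v_j-\nabla f(x_j)\|\le\varepsilon\Big(\frac1{500}+\frac18+\frac1{40}+\frac1{20}+\frac1{500}\Big)<\frac\varepsilon4.$$
Lemma 1, (3), and the second fact in A.2 give success probability at least $0.7$ in $\mathcal O(\gamma T)$ rounds. □

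## A.4 Proof of Lemma 2

We write $\Pi_V$ for Euclidean projection and $x_+$ for the positive part. Fix a smooth $\omega:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1/2]$, vanishes on $[1,\infty)$, and has $|\omega'|\le3$.

We work in normalized units. Suppose an instance has $\beta$-smooth losses, gap at most $\Delta_0$, and target accuracy $\varepsilon_0$. Replacing $\ell(w)$ by $(Ls^2/\beta)\ell(w/s)$, with $s=\beta\varepsilon/(L\varepsilon_0)$, gives parameters $L,\Delta,\varepsilon$ provided that
$$\beta\Delta_0/\varepsilon_0^2\le T. \tag{6}$$

### Step 1: Two smooth gates

For a closed convex cone $\mathcal K$, define
$$H_{\mathcal K,\mu}(x)=\max_{v\in\mathcal K,\ \|v\|\le1}\Big\{\langle v,x\rangle-\frac\mu2\|v\|^2\Big\},\qquad\text{so that}\quad\nabla H_{\mathcal K,\mu}(x)=\frac{\Pi_{\mathcal K}x}{\max\{\mu,\|\Pi_{\mathcal K}x\|\}}.$$
This function is $1/\mu$-smooth. Its gradient has norm $1$ whenever $\langle v,x\rangle\ge\mu$ for some unit vector $v\in\mathcal K$.

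Taking $\mathcal K$ to be the nonnegative orthant, define the *relay*
$$\mathrm{Rel}_\mu(s,y)=H_{\mathcal K,\mu}(-y)-H_{\mathcal K,\mu}(y+s).$$
It is $C/\mu$-smooth and has the following properties.

- Both partial gradients are supported in $\operatorname{supp}s\cup\operatorname{supp}y$, and $\|\nabla_s\mathrm{Rel}_\mu\|\le1$.
- The vector $-\nabla_y\mathrm{Rel}_\mu$ is nonnegative and has norm at most $2$.
- If $\|s_+\|\ge2\mu$, that vector has norm at least $1$. This follows from $\|s_+\|\le\|(y+s)_+\|+\|(-y)_+\|$.

### Step 2: Amplifying the trace of a sample

Consider one group with $q$ elements. Set $\lambda=1/200$, $J=\lceil400\log|Z|\rceil$ and $e=\mathbf 1/\sqrt q\in\mathbb R^q$. For $0\le j\le J$, let
$$s_j=q^{-(J-j)/(2J)},\qquad G_j=s_jI+(1-s_j)ee^\top.$$
The matrices $G_j$ are invertible and entrywise nonnegative. Moreover, $G_je=e$, $G_J=I$, and $1\le s_j/s_{j-1}\le1+\lambda/2$. Let $p_i$ be the $i$-th column of $\sqrt q\,G_0$. Then $\langle e,p_i\rangle=1$ and $\|p_i\|\le\sqrt2$.

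For $u=(u_0,\dots,u_J)$ with $u_j\in\mathbb R^q$, put
$$\mathcal K_j=\{(G_{j-1}a,G_ja):a\ge0\},\qquad r_j=\sqrt{1+\|u_{j-1}\|^2+\|u_j\|^2},$$
$$\Psi(u)=\sum_{j=1}^JH_{\mathcal K_j,1/4}(u_{j-1}-\lambda r_je,\ u_j).$$
The gradient of the $j$-th term is a vector $v_j=(v_j',v_j'')\in\mathcal K_j$ of norm at most $1$, plus a multiple of $(u_{j-1},u_j)$ of norm at most $\lambda$. Each block occurs in at most two terms. Hence $\Psi$ is $C$-smooth and $\|\nabla\Psi\|\le C\sqrt J$. Also $\Psi(0)=0$.

**Claim A.** *For every subset $S$ of the group, $\nabla\Psi$ preserves the subspace $\prod_jG_j\mathbb R^S$, where $\mathbb R^S$ denotes the vectors supported on $S$.*

*Proof.* Write $u_{j-1}=G_{j-1}a'$ and $u_j=G_ja''$ with $a',a''\in\mathbb R^S$. The projection defining $v_j$ is $(G_{j-1}a,G_ja)$, where $a\ge0$ minimizes
$$\tfrac12\|G_{j-1}(a-a')+\lambda r_je\|^2+\tfrac12\|G_j(a-a'')\|^2.$$
Set $\sigma=s_{j-1}^2+s_j^2\le2$ and $\bar a=(s_{j-1}^2a'+s_j^2a'')/\sigma\in\mathbb R^S$. The gradient of this quadratic is $\sigma(a-\bar a)+\nu e$, where
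$$\nu=(2-\sigma)\langle e,a-\bar a\rangle+\Big[\lambda r_j-\frac{s_j^2-s_{j-1}^2}{\sigma}\langle e,u_{j-1}-u_j\rangle\Big].$$
The bracket is nonnegative, because the fraction is at most $\lambda/2$ and the inner product is at most $\sqrt2\,r_j$.

The optimality conditions give $a=(\bar a-\nu e/\sigma)_+$. If $\nu<0$, then $a>\bar a$ coordinatewise, and the display yields $\nu\ge0$, a contradiction. So $\nu\ge0$ and $a\in\mathbb R^S$. □

**Claim B.** *Let $p\in G_0\mathbb R^q_+$ with $1/2\le\|p\|\le3$. If $\|u-\nabla\Psi(u)-(p,0,\dots,0)\|\le\lambda$, then $\|u_J\|\ge1/2$.*

*Proof.* Set $v_0''=p$, $v_{J+1}'=0$, and $\bar u_j=v_j''+v_{j+1}'\in G_j\mathbb R^q_+$. Then $\|u_j-\bar u_j\|\le3\lambda$ and $r_j\le6$. By nonnegativity, $\|\bar u_j\|\ge\|v_j''\|$, so $\|\bar u_0\|\ge1/2$.

Suppose $\|\bar u_{j-1}\|\ge1/2$, and write $\bar u_{j-1}=G_{j-1}a$. Let $v\in\mathcal K_j$ be the unit vector along $(G_{j-1}a,G_ja)$. Since $\|G_ja\|\le1.01\|G_{j-1}a\|$,
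$$\langle v,(u_{j-1}-\lambda r_je,u_j)\rangle\ge\frac{1/2}{\sqrt{1+1.01^2}}-3\sqrt2\lambda-6\lambda>\frac14.$$
Thus $\|v_j\|=1$. As $\|v_j''\|\ge\|v_j'\|$, we obtain $\|\bar u_j\|\ge1/\sqrt2$. By induction, $\|u_J\|\ge1/\sqrt2-3\lambda$. □

### Step 3: One node

Consider a node with groups $Z_1,\dots,Z_k$ and gain $\Gamma$. Its variable is $\xi=(u^1,\dots,u^k,y)$. Here $u^l$ is the variable of Step 2 for $Z_l$, with function $\Psi_l$, and $y$ has one coordinate per child.

For a set $S$ of live elements, let $\mathcal E(S)$ be the subspace defined by
$$u_j^l\in G_j\mathbb R^{S\cap Z_l}\ \text{ for all }j,l,\qquad y_{(B,\pm)}=0\ \text{ unless }B\subseteq S.$$
From now on, a bar over a function indexed by $i$ denotes its average over $i\in A$.

**Claim C.** *There are functions $\phi_i$, $i\in Z$, independent of the dataset, and a number $\theta=c/\sqrt J$, with the following properties.*

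1. *Each $\phi_i$ is $C\sqrt b$-smooth and vanishes outside the unit ball.*
2. *If $i\in S$ or $i$ is not live, then $\nabla\phi_i$ preserves $\mathcal E(S)$.*
3. *If all loads are at most $2$, then $\|\nabla\bar\phi\|\le1/100$.*
4. *If all loads lie in $[1/2,2]$, then $\|\xi+\nabla\bar\phi(\xi)\|^2+\|y_+\|^2\ge\theta^2$ for all $\xi$.*

*Proof.* Let $\chi(o)=(1,10o)/\|(1,10o)\|$ and
$$\widehat X(u)=\bigotimes_{l=1}^k\chi(\sqrt k\,u_J^l).$$
This is a unit vector. Its coordinates are indexed by sets with at most one element per group; the first coordinate of $\chi$ stands for skipping the group. For each key $B$, put $X_{(B,\pm)}=\pm\widehat X_B/\sqrt k$.

The derivative of $\chi$ has norm at most $10$ and is orthogonal to $\chi$. The terms in a directional derivative of the tensor product are therefore mutually orthogonal, which gives $\|\mathrm DX\|\le10\sqrt2<15$.

Now take a second derivative of $\widehat X$ in direction $h$. Terms that differentiate one factor twice have total norm at most $Ck\|h\|^2$. Terms belonging to different pairs of factors are orthogonal, and their sum satisfies the same bound. Hence $\|\mathrm D^2X\|\le C\sqrt k$.

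With $\kappa=\lambda/48$, define
$$\phi_i^0(\xi)=-\frac1k\sum_l\Psi_l(\sqrt k\,u^l)-\frac\Gamma{\sqrt k}\sum_l\mathbf 1[i\in Z_l]\langle p_i,u_0^l\rangle+\kappa\,\mathrm{Rel}_{1/(4\sqrt k)}(X(u),y).$$
This function vanishes at $0$, is $C\sqrt b$-smooth, and has gradient norm at most $C(\sqrt J+\sqrt b)$.

It also has property 2. For the first sum this is Claim A, and for the second it is immediate. On $\mathcal E(S)$, both $X$ and $y$ are supported on keys $B\subseteq S$, and so are the partial gradients of the relay. For such $B$, the gradient of $\widehat X_B$ in $u_J^l$ is a combination of $u_J^l$ and a coordinate vector indexed by $B\cap Z_l$. It therefore lies in $\mathbb R^{S\cap Z_l}=G_J\mathbb R^{S\cap Z_l}$.

In $\bar\phi^0$, the linear term is $-k^{-1/2}\sum_l\langle p^l,u_0^l\rangle$, where $p^l=\frac\Gamma N\sum_{i\in A\cap Z_l}p_i$. The norm of $p^l$ lies between the load and $\sqrt2$ times the load. If all loads are at most $2$, then $\|\nabla\bar\phi^0\|\le C\sqrt J$.

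Suppose that all loads lie in $[1/2,2]$ and $\|\xi+\nabla\bar\phi^0(\xi)\|\le\kappa/2$. The relay contributes at most $15\kappa$ to the gradient in $u$. So the residuals of Claim B, evaluated at $\sqrt k\,u^l$ and $p^l$, have root mean square at most $16\kappa=\lambda/3$. It follows that $\|\sqrt k\,u_J^l\|\ge1/2$ for all but at most $k/9$ groups.

Under the probability distribution $\widehat X_B^2$, the expected number of skipped groups is at most $k/9+k/26<k/4$. By Markov's inequality, keys carry probability at least $1/2$. Thus $\|X_+\|\ge1/\sqrt{2k}$. The relay properties now show that $y$ is within $\kappa/2$ of a nonnegative vector of norm at least $\kappa$. Hence $\|y_+\|\ge\kappa/2$.

Finally, set
$$\phi_i(\xi)=\omega(\|\xi\|)\,\zeta^2\phi_i^0(\xi/\zeta),\qquad\zeta=c/\sqrt J,\qquad\theta=\zeta\kappa/2.$$
For small $c$, the product rule gives properties 1 and 3. The cutoff adds only a multiple of $\xi$ to the gradient, so property 2 is preserved. If $\|\xi+\nabla\bar\phi(\xi)\|\le\theta$, property 3 forces $\|\xi\|<1/2$. There the cutoff equals $1$, and the preceding argument gives $\|y_+\|\ge\theta$. □

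### Step 4: The whole tree

Define $\phi^\sharp(\alpha,\xi)=\alpha^2\phi(\xi/\alpha)$ for $\alpha>0$, and $\phi^\sharp=0$ otherwise. For $\alpha>0$,
$$\nabla\phi^\sharp(\alpha,\xi)=\alpha\Lambda(\xi/\alpha),\qquad\Lambda(x)=\big(2\phi(x)-\langle x,\nabla\phi(x)\rangle,\ \nabla\phi(x)\big).$$
For $\phi=\phi_i$, the map $\Lambda$ is $C\sqrt b$-Lipschitz and supported in the unit ball. So $\nabla\phi^\sharp$ is $C\sqrt b$-Lipschitz on $\{\alpha>0\}$ and tends to zero uniformly as $\alpha\downarrow0$. Thus $\phi_i^\sharp$ is $C\sqrt b$-smooth everywhere. Under property 3,
$$|\partial_\alpha\bar\phi^\sharp|\le0.03\,\alpha_+,\qquad\|\nabla_\xi\bar\phi^\sharp\|\le0.01\,\alpha_+. \tag{7}$$

Give every node $h$ a scalar $\alpha_h$. Give every internal node its own variable $\xi_h$ and functions $\phi_{h,i}$. Let $x\in\mathbb R^{d_0}$ collect all these variables. Let $\alpha^t$ collect the scalars at depth $t$, and let $y^t$ collect the $y$-coordinates of the nodes at depth $t-1$. Both vectors are indexed by the nodes at depth $t$. With $\varepsilon_1=\theta/20$, define
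$$\Phi_i(x)=-\alpha_{\rm root}+\sum_{h\text{ internal}}\phi_{h,i}^\sharp(\alpha_h,\xi_h)+\sum_{t=1}^D\mathrm{Rel}_{\varepsilon_1^2}(\varepsilon_1y^t,\alpha^t).$$
Within each sum, the terms use disjoint variables. So $\Phi_i$ is $\beta$-smooth with $\beta=C(\sqrt b+J)$. Also $\Phi_i(0)=0$ and $\|\nabla\Phi_i(0)\|=1$. For regular data, (7) gives
$$\|\nabla\bar\Phi(x)\|\le\|x\|/25+C\sqrt D. \tag{8}$$

A *state* $S$ assigns a set $S_h$ of live elements to every internal node. The root is *open*, and the child $(B,\pm)$ of $h$ is open if $B\subseteq S_h$. We require $S_h=\emptyset$ when $h$ is not open, so ancestors of open nodes are open. Let
$$V(S)=\{x:\ \xi_h\in\mathcal E(S_h)\text{ for all internal }h,\ \ \alpha_h=0\text{ unless }h\text{ is open}\}.$$
Call $S$ *saturated for $i$* if $i\in S_h$ at every open node where $i$ is live. In that case $\nabla\Phi_i$ preserves $V(S)$. This follows from property 2, the support property of relays, and the fact that $\nabla\phi^\sharp=0$ at $\alpha=0$.

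States saturated for $i$ are closed under nodewise intersection, and $V(S\cap S')=V(S)\cap V(S')$.

**Claim D.** *Let the dataset be regular, and let $S$ be a state with all $S_h\subseteq A$ and no open leaf. Then $\|x+\nabla\bar\Phi(x)\|>\varepsilon_1$ for all $x\in V(S)$.*

*Proof.* Suppose not. Let $\pi^0=1$, and let $\pi^t\ge0$ be minus the gradient of the $t$-th relay in $\alpha^t$. We show by induction that $\|\pi^t\|\ge1$.

If $\|\pi^t\|\ge1$, then (7) gives $\|\alpha^t-\pi^t\|\le\varepsilon_1+0.03\|\alpha^t_+\|$, so $\|\alpha^t_+\|\ge1/2$.

Let $t<D$. Nodes with $\alpha_h>0$ are open, so their loads lie in $[1/2,2]$. Apply property 4 at $\xi_h/\alpha_h$, multiply by $\alpha_h^2$, and sum over these nodes at depth $t$. The next relay contributes at most $\varepsilon_1$ to the gradient in their variables $\xi_h$. Hence
$$(2\varepsilon_1)^2+\|y^{t+1}_+\|^2\ge\theta^2/4.$$
Therefore $\|\varepsilon_1y_+^{t+1}\|\ge\varepsilon_1\theta/3\ge2\varepsilon_1^2$, and $\|\pi^{t+1}\|\ge1$.

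At $t=D$ we obtain $\alpha^D\ne0$. So some leaf is open, a contradiction. □

We next describe everything a protocol could learn. Let $S^0$ be the empty state. Obtain $S^{r,m}$ from $S^{r-1}$ by proceeding from the root downward and adding, at each open node, all live elements of $A_m$. This state is saturated for every $i\in A_m$. Put $S^r=\bigcup_mS^{r,m}$. These states depend only on the tree and the dataset.

If a leaf is open in $S^R$, then there is a traversal in $R$ rounds. To see this, let $h_0,\dots,h_D$ be its path, with keys $B_1,\dots,B_D$. Let $t_r$ be the largest index such that $h_{t_r}$ is open in $S^r$, and use the segments $(t_{r-1},t_r]$.

In a segment with at least three keys, $S^r$ is nonempty at $h_{t_r-1}$. That node is therefore open in some $S^{r,m}$. For $t_{r-1}+2\le t\le t_r-1$, the state $S^{r-1}$ is empty at $h_{t-1}$. Hence $B_t\subseteq S^{r,m}_{h_{t-1}}\subseteq A_m$, as required.

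### Step 5: Making invariant subspaces robust

**Claim E.** *Let $g$ be $\beta$-smooth on $\mathbb R^{d_0}$. Let $\mathcal V$ be a finite family of subspaces, closed under intersection and preserved by $\nabla g$. For every $\eta>0$, there are $\tau>0$ and a $2\beta$-smooth $\tilde g$ such that $|\tilde g-g|\le\eta$, $\|\nabla\tilde g-\nabla g\|\le\eta$, and*
$$\tilde g(x)=\tilde g(\Pi_Vx)\quad\text{whenever }V\in\mathcal V\text{ and }\operatorname{dist}(x,V)<\tau. \tag{9}$$

*Proof.* Process the subspaces in order of nondecreasing dimension. We maintain that the gradient of the current function $g$ preserves every member of $\mathcal V$, and that (9) holds for the processed members.

Let $V$ be next. Put $r(x)=\operatorname{dist}(x,V)$ and $\psi=g\circ\Pi_V-g$. Since $\nabla g(\Pi_Vx)\in V$, we have $|\psi|\le C\beta r^2$ and $\|\nabla\psi\|\le C\beta r$. For small $\eta',\tau'>0$, set
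$$g^+=g+\varphi(r)\psi,\qquad\varphi(r)=\omega\big(1+\eta'\log(r/\tau')\big).$$
The function $\varphi$ equals $1$ near $0$, vanishes for $r\ge\tau'$, and satisfies $r|\varphi'|+r^2|\varphi''|\le C\eta'$.

Since $\|\nabla^2r\|\le1/r$, the Hessian of $g^+$ is almost everywhere a convex combination of the Hessians of $g$ and $g\circ\Pi_V$, plus a term of norm at most $C\beta\eta'$. The changes in value and gradient tend uniformly to zero with $\tau'$. Near $V$ we have $g^+=g\circ\Pi_V$, which gives (9) for $V$.

Now take another $W\in\mathcal V$. If $W\supseteq V$, then $\nabla\psi$ and $\nabla r$ lie in $W$ at points of $W$ where they are needed. So $W$ remains preserved.

Otherwise, $W\cap V$ is a proper subspace of $V$ and has already been processed. For small $\tau'$, every point within $\tau'$ of both $V$ and $W$ lies in the neighborhood where (9) holds for $W\cap V$. Its projection onto $V$ lies there too. At such a point,
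$$g(x)=g(\Pi_{W\cap V}x)=g(\Pi_Vx),$$
so $\psi(x)=0$. Thus $g^+=g$ within distance $\tau'$ of $W$. This case includes all previously processed subspaces.

Both maintained properties therefore persist, with a smaller $\tau$. There are finitely many steps, so small enough $\eta'$ and $\tau'$ give the stated bounds. □

### Step 6: Arbitrary randomized protocols

Apply Claim E to each $\Phi_i$, with $\eta=\varepsilon_1/4$ and the subspaces of states saturated for $i$. Take a common $\tau\le\varepsilon_1/(4+4\beta)$. Let $U\in\mathbb R^{d\times d_0}$ be a uniformly random matrix with orthonormal columns. For $\rho=C'\sqrt D$ with a large constant $C'$, define
$$\ell(w;i)=\tfrac12\|w\|^2+\omega(\|w\|/\rho)\,\tilde\Phi_i(U^\top w).$$
These losses are $C\beta$-smooth. For regular data, (8) shows that the gap is at most $CD$ and that
$$\|\nabla f(w)-w\|\le\|w\|/10+C\sqrt D.$$
In particular, $\|\nabla f(w)\|\ge1$ when $\|w\|\ge\rho/2$.

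Fix a regular dataset with no traversal in $R$ rounds, and fix the protocol's random seed. Write $\Pi_{r,m}$ for the projection onto $V(S^{r,m})$. Consider an ideal run in which client $m$, during round $r$, receives answers computed with $\tilde\Phi_i(\Pi_{r,m}U^\top w)$ in place of $\tilde\Phi_i(U^\top w)$.

The subspace $V(S^{r,m})$ contains all subspaces from earlier rounds. The client's queries in the ideal run therefore depend on $U$ only through $U\Pi_{r,m}$. Conditionally on that matrix, the rest of $U$ is uniform in the orthogonal complement of its range. For a query with $\|w\|\le2\rho$, the conditional expectation satisfies
$$\mathbb E\|(I-\Pi_{r,m})U^\top w\|^2\le\frac{4\rho^2d_0}{d-d_0}.$$
The same bound holds for the output and the subspace $V(S^R)$.

There are at most $MQR+1$ such points. For sufficiently large $d$, all these distances are below $\tau$ with probability at least $0.9$. On that event, (9) shows that the real and ideal runs coincide. Queries with $\|w\|>2\rho$ see only the quadratic in both runs.

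No leaf is open in $S^R$. If $\|\hat w\|<\rho/2$, Claim D gives
$$\|\nabla f(\hat w)\|\ge\|U^\top\nabla f(\hat w)\|>\varepsilon_1-\eta-(1+\beta)\tau\ge\varepsilon_1/2.$$
Larger outputs have gradient norm at least $1$.

The protocol thus misses accuracy $\varepsilon_0=\varepsilon_1/2$, on data with gap at most $CD$, with probability at least $0.8$. By averaging, this holds for some fixed $U$. Condition (6) requires $C(\sqrt b+J)DJ\le T$, which follows from the hypothesis. □

## A.5 Proof of Lemma 3

Split $Z$ into $b$ equal classes. In both parts, $N/b\ge M/3$. By a collision bound and Chernoff's inequality, with probability at least $0.9$ the samples are distinct and every class contains between $3N/(4b)$ and $2N/b$ of them. Assume this event.

**(a)** At every node, use the classes as groups, with gain $b$. All loads lie in $[3/4,2]$. A key has more than $n$ elements, so no client contains one. Every segment therefore has at most two keys.

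**(b)** The tree consists of $E$ epochs. Each has $P$ collection steps followed by $P'=\lceil3P\log_2M\rceil$ pursuit steps. Note that $P\ge64$, and that we may assume $M\ge1024$.

*Collection.* The groups are the classes with the earlier keys of this epoch removed. The gain is $b$. Each class loses at most $P\le N/(4b)$ elements, so the loads lie in $[1/2,2]$. This phase produces disjoint keys $B_1,\dots,B_P$, each of size at least $b/2$.

*Pursuit.* A *hypothesis* is a map $\pi:\{1,\dots,P\}\to\{0,1,\dots,M\}$ such that
$$I(\pi,m)=\pi^{-1}(\{0,m\})$$
has size at most $P/8$ for every client $m$. It guesses the owner of each collected key, with $0$ standing for a key that has several owners.

Along the path, we maintain weights $W(\pi,m)$ of total at most $1$, starting from $W(\pi,m)=(M+1)^{-P-1}$. At a node, select the indices $j$ for which
$$\sum_{(\pi,m):\,j\in I(\pi,m)}W(\pi,m)\le\frac14.$$
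These sums add up to at most $P/8$ over all $j$, so at least $P/2$ indices are selected.

The node has one group, the union of the selected $B_j$. Its size is at least $Pb/4\ge N/\sqrt b$. The gain is $N$ divided by this size, and hence at most $\sqrt b$. The load is at most $1$, with equality if the earlier keys lie in $A$. Thus the dataset is regular.

A key at this node is one element of a selected $B_j$. In the corresponding children, use the following variant of the fixed-share update of Herbster & Warmuth (1998):
$$W^+(\pi,m)=2\cdot\mathbf 1[j\in I(\pi,m)]\,W(\pi,m)+\frac1{2M}\sum_{m'}W(\pi,m').$$
The new total is at most $2\cdot\frac14+\frac12=1$. The weights depend only on the path, so the tree is independent of the dataset.

*Counting rounds.* Suppose that only $r\le P/32$ segments of a traversal meet some epoch. Define $\pi(j)=m$ if $B_j\subseteq A_m$, and $\pi(j)=0$ if there is no such client. At most $2r\le P/16$ indices have value $0$. At most $2n/b\le P/16$ have any given value $m$. So $\pi$ is a hypothesis.

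Assign to each segment a client that contains its interior keys. During pursuit, follow the weight $W(\pi,m)$, where $m$ is the client of the current segment. An interior key lies in $A_m$, so its index $j$ belongs to $I(\pi,m)$, and the weight at least doubles. At each of the at most $2r$ other steps, the weight drops by a factor of at most $2M$, even if the client changes. Therefore
$$1\ge(M+1)^{-P-1}\,2^{P'-2r}\,(2M)^{-2r}.$$
This implies
$$P'\le(P+1)\log_2(M+1)+\frac P{16}\log_2(4M)<2P\log_2M,$$
a contradiction.

Every epoch thus meets more than $P/32\ge2$ segments. In particular, no segment contains an entire epoch, so each segment meets at most two epochs. There are at least $EP/64$ segments. □

## A.6 Proof of Theorem 3

Let $T'=cT/\log^3N$ with small $c$. The trees of Lemma 3 have $\log|Z|=\mathcal O(\log N)$. So Lemma 2 applies in part (a) if $D\sqrt b\le T'$, and in part (b) if $EP\sqrt b\le T'$.

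Part (a), with $D=\lfloor T'/\sqrt{3n}\rfloor$, gives
$$R_{\rm iid}+1\ge\frac{T'}{2\sqrt{3n}}. \tag{10}$$
If $D=0$, this inequality is trivial.

For the other term, put
$$\gamma'=\frac1{256}\min\Big\{1,\frac{T'}n,\sqrt{\frac{T'}N}\Big\},\qquad b=\lceil\gamma'^{-2}\rceil.$$
If $b>n$, then $\gamma'<n^{-1/2}$, and (10) already gives $R_{\rm iid}+1\ge c\gamma'T'$. Otherwise, let $P=\lceil\max\{64n/b,\,4N/b^{3/2}\}\rceil$. Then
$$Pb\le\max\{128n,\,8N/\sqrt b\}\le N/4,\qquad P\sqrt b\le\max\{128n\gamma',\,8N\gamma'^2\}\le T'.$$
Part (b), with $E=\lfloor T'/(P\sqrt b)\rfloor\ge1$, gives
$$R_{\rm iid}\ge\frac{EP}{64}\ge\frac{T'}{128\sqrt b}\ge\frac{\gamma'T'}{256}.$$
Finally, $\gamma'T'\ge cT\min\{1,T/n,\sqrt{T/N}\}/\log^6N$. Together with (10), this proves the theorem. □

## A.7 Proof of Theorem 4

We combine an alternating chain (Arjevani & Shamir, 2015; Carmon et al., 2020) with a packing on which uniform convergence fails (cf. Feldman, 2016). Put
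$$\gamma=\min\{1,\ \delta/L+\sqrt{d/N}\},\qquad p=\lceil C\log(2MQT)\rceil,\qquad D=\lfloor c\min\{\gamma T,\ d/p\}\rfloor.$$
We may assume $D\ge1$. We show that fewer than $D$ rounds do not suffice.

*The instance.* Write $w=(s,u_1,\dots,u_D)$, with $s\in\mathbb R^{\lfloor d/2\rfloor}$ and $u_t\in\mathbb R^p$. Any remaining coordinates enter only the quadratic term below. Draw independent uniform unit vectors $e_t\in\mathbb R^p$. Let $\psi$ be smooth and nondecreasing, equal to $0$ below $1/8$ and to $1$ above $1/4$. Set
$$x_0=1,\qquad x_t=\frac{\langle e_t,u_t\rangle}{\sqrt{1+\|u_t\|^2}},\qquad h_t=-\psi(x_{t-1})(2+x_t).$$
Any combination of the links $h_t$ with bounded coefficients has value $\mathcal O(D)$, gradient $\mathcal O(\sqrt D)$ and Hessian $\mathcal O(1)$.

Let $k=\min\{\lfloor d/2\rfloor,N\}$. By a volume argument, the unit ball of $\mathbb R^{\lfloor d/2\rfloor}$ contains $2^k$ points $s_j$ at mutual distance at least $1/2$. Put $\rho=C'\sqrt D$ and $\omega_j(s)=\omega(4\|s/\rho-s_j\|)$. At most one of these functions is nonzero at any point.

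A sample consists of a uniform input $\sigma\in\{\pm1\}^{2^k}$ and a label $y\in\{0,1\}$, equal to the parity of its client. With $\Gamma=C/\gamma$, define
$$\ell(w;\sigma,y)=\tfrac12\|w\|^2+\Gamma\sum_j\omega_j(s)\Big(\frac\delta L+\sigma_j\Big)\sum_{t\equiv y\ (\mathrm{mod}\ 2)}h_t.$$
For some $\beta=C\Gamma$, these losses are $\beta$-smooth and $F_m-F$ is $(\beta\delta/L)$-smooth. The rescaling in (6) thus yields Assumptions 1 and 3.

*Choosing the linear terms.* Each parity has at least $N/3$ samples. Let $\Sigma_{j,y}$ be the sum of $\sigma_j$ over the samples of parity $y$. By Hoeffding's inequality, all $|\Sigma_{j,y}|$ are at most $C\sqrt{kN}$ with probability at least $0.95$.

Split each parity into $\lfloor k/16\rfloor$ nearly equal parts. By the Paley–Zygmund inequality and symmetry, a sum of $q$ independent signs is at least $\sqrt q/2$ with probability at least $1/16$. So, for each $j$, both sums $\Sigma_{j,y}$ are at least $c\sqrt{kN}$ with probability at least $2^{-k/2}$. These events are independent over the $2^k$ indices. With probability at least $0.95$, some index $j^*$ has this property.

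Set every $a_m$ equal to $\rho s_{j^*}$ in the $s$-coordinates and to zero elsewhere. If no such index exists, set $a_m=0$. On the two events above, every coefficient of $\omega_jh_t$ in $f$ is bounded by a constant. For a suitable constant in $\Gamma$, the coefficients with $j=j^*$ are at least $1$. The gap is $\mathcal O(D)$.

*Stationary points.* We have $\nabla_sf=s-\rho s_{j^*}+\mathcal O(D/\rho)$. For large $C'$, the condition $\|\nabla f\|\le1$ forces $\|s/\rho-s_{j^*}\|<1/8$, where $\omega_{j^*}=1$.

Suppose in addition that $x_D<1/4$, and take the first $t$ with $x_t<1/4$. Then
$$\nabla_{u_t}f=u_t-\kappa\nabla_{u_t}x_t\quad\text{for some }\kappa\in[1,C].$$
This vector can vanish only if $u_t=\nu e_t$ with $\nu=\kappa(1+\nu^2)^{-3/2}$. When $x_t\le1/4$, that equation would require both $0<\nu<0.26$ and $\nu>0.9$.

The norm of the vector depends continuously on $(\kappa,\langle e_t,u_t\rangle,\|u_t\|)$ alone, and tends to infinity with $\|u_t\|$. By compactness, it exceeds an absolute constant $\varepsilon_0\in(0,1)$ on $\{x_t\le1/4\}$. Every $\varepsilon_0$-stationary point therefore has $x_D\ge1/4$.

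*One link per round.* Fix the data and the protocol's random seed. Consider an ideal run in which, during round $r$, all links $h_t$ with $t>r$ are removed.

If a client holds a removed link $h_t$, its queries in that round are independent of $e_{t-1}$. This is immediate for $t>r+1$. For $t=r+1$, it holds because that client does not hold $h_r$.

By the spherical cap bound, $x_{t-1}\ge1/8$ at such a query with probability at most $e^{-p/128}$. Otherwise, $h_t$ vanishes near the query. After fewer than $D$ rounds, the ideal output is also independent of $e_D$. A union bound over at most $MQD^2+1$ events shows that, with probability at least $0.9$, the real and ideal runs coincide and the output has $x_D<1/4$.

The protocol fails with probability at least $0.8$, and hence does so for some fixed vectors $e_t$. Condition (6) reads $CD/\gamma\le T$, which holds by the choice of $D$. □
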